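# Online Submodular Coordination with Short Messages: The Exact Two-Party Ratio and the Price of Unknown Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent algorithms for multi-agent online submodular maximization reach the ratio $\frac{1-e^{-c}}{c}$ or $1-\frac ce$, where $c$ is the curvature, by exchanging one number per action in every round. We determine the best ratio that two agents can reach with shorter messages. Each agent has $K$ actions and may query its own marginal-gain oracle without limit. With $\lambda=\frac{1-1/e}{2}$, the answer is
$$\rho(c)=\frac{1+\lambda c}{1+2\lambda c},\qquad \rho(1)=\frac{3e-1}{4e-2}\approx0.806 .$$
Our polynomial-time algorithm **MA-OSPE** attains $\rho(c)-\epsilon$ with $O(\epsilon^{-1}\log K)$ bits per round and dynamic regret $\widetilde O(\sqrt{(1+C_T)T})$, where $C_T$ measures the movement of the maximizers. Conversely, at any larger ratio, every algorithm sending $B$ bits per round has linear regret for $\Omega(K/(B+\log K))$ rounds, even if the maximizer never moves. We also characterize the round-by-round guarantees that short messages allow when the curvature varies and is not announced in advance. The optimal guarantees form a one-parameter family with no best member. The results extend to any fixed number of agents split into two groups, provided that communication and computation inside each group are unrestricted.

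## 1 Introduction

Mobile sensors that track moving targets must repeatedly choose headings and speeds without duplicating each other's coverage. Such tasks are modeled by multi-agent online submodular maximization (MA-OSM). In each round every agent commits to one action, and afterwards it can evaluate the marginal gains of its own actions only. Finely discretized controls make the action sets large, while the radio link between agents may be narrow.

Zhang et al. (2025a) proposed MA-OSMA and MA-OSEA for this problem. They attain the ratio $\frac{1-e^{-c}}{c}$ on any connected network, and MA-SPL (Zhang et al., 2025b) raises it to $1-\frac ce$. Two issues remain.

**i) The role of communication.** The ratio $1-\frac ce$ is optimal for large teams making polynomially many queries (Sviridenko et al., 2017). That barrier also holds for a central planner, so it says nothing about messages. Indeed, two agents who exchange a number per action, as these algorithms do, can reach ratio $1$ (Remark 1).

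**ii) The role of curvature.** Zhang et al. (2025a) asked for an algorithm that does not need $c$. MA-SPL is such an algorithm at the ratio $1-\frac ce$. It does not follow that the best ratio under a bandwidth limit can be reached without tuning.

This leads to the following question:

> *What is the best ratio for MA-OSM across a narrow link, and can it be attained without knowing the curvature in advance?*

We answer both parts for two parties. The starting point is a feature of the local oracle: neither party knows the value of the other's actions, but both know how much their actions *overlap*. Our contributions are as follows.

- We prove that overlaps alone certify a lower bound on the value of the other party's actions, with constant $\lambda=\frac{1-1/e}{2}$ (Theorem 1). This yields two surrogate rewards, each computable by one party (Theorem 2).
- We give the algorithm **MA-OSPE**, whose messages have length logarithmic in $K$. For a chosen $\tau\in[0,1]$, its benchmark credits a round of curvature $c$ with the ratio
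$$\rho_\tau(c):=1-\frac{\lambda\max\{c,\tau\}}{1+2\lambda\tau},\tag{1}$$
up to $\epsilon$ (Theorem 3). Note that $\rho_c(c)=\rho(c)$.
- We prove a matching lower bound (Theorem 4). With $K^{1-\Omega(1)}$ bits per round and regret $K^{o(1)}T^{1-\Omega(1)}$, every attainable nonincreasing curve lies below some $\rho_\tau$ (Corollary 1). For example, demanding ratio $1$ on modular rounds lowers the best ratio on rounds of curvature $1$ from $0.806$ to $0.684$.

| Method | Ratio | Message per round | Queries per round | Reference |
|---|---|---|---|---|
| OSG | $\frac1{1+c}$ | $O(\log K)$ bits | $O(K)$ | Xu et al. (2023) |
| MA-OSMA, MA-OSEA | $\frac{1-e^{-c}}c$ | $\Theta(K)$ reals | $O(K)$ | Zhang et al. (2025a) |
| MA-SPL | $1-\frac ce$ | $\Theta(K)$ reals | $O(K)$ | Zhang et al. (2025b) |
| **MA-OSPE** | $\rho(c)-\epsilon$ | $O(\epsilon^{-1}\log K)$ bits | $O(K^2+K\epsilon^{-2})$ | Theorem 3 |
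| **Any algorithm** | at most $\rho(c)$ | $K^{1-\Omega(1)}$ bits | unlimited | Theorem 4 |

*Table 1: Two agents with $K$ actions each and curvature at most $c$. The last row assumes regret $K^{o(1)}T^{1-\Omega(1)}$ when $C_T=0$, a form that the bound for MA-OSEA has.*

**Related Work.** Feldman et al. (2020) found the tight two-player ratio $2/3$ for one-way submodular maximization under a cardinality constraint. Their first player cannot evaluate the second player's elements. Dobzinski and Vondrák (2012) embedded set disjointness into submodular auctions and public projects, where each player owns a separate valuation. Our reduction follows that pattern, but our parties share one objective and know all its overlaps. Our hard function hides good solutions behind values that depend only on cardinalities, as in Nemhauser and Wolsey (1978).

Theorem 1 is a one-sided form of a correlation-gap inequality (Calinescu et al., 2011; Agrawal et al., 2010). Weights given by integrals appear in the non-oblivious search of Filmus and Ward (2014) and in the surrogate of Zhang et al. (2025a). We handle curvature by subtracting a modular function, following Sviridenko et al. (2017). Coupling two copies of a decision through a price is the classical idea of Lagrangian decomposition.

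## 2 Preliminaries and Problem Formulation

**Notations.** We write $[K]=\{1,\dots,K\}$ and $f(A\mid B)=f(A\cup B)-f(B)$. For a distribution $\mu$ and a function $r$ on a finite set, $\langle\mu,r\rangle$ is the mean of $r$. Throughout, $\lambda=\frac{1-1/e}2$.

**Submodularity and curvature.** All objectives $f:2^{\mathcal V}\to\mathbb R_+$ are normalized, monotone and submodular. The curvature of $f$ is the least $c\in[0,1]$ such that $f(v\mid S)\ge(1-c)f(v)$ whenever $v\notin S$.

### 2.1 Problem Formulation

There are $N\ge2$ agents with disjoint action sets $\mathcal V_i$, each of size $K\ge2$, and $\mathcal V=\bigcup_i\mathcal V_i$. The objectives $f_1,\dots,f_T$ are fixed in advance. In round $t$ each agent picks one action, and together these form a set $\mathcal A_t$. Agent $i$ then observes $f_t(\mathcal A_t)$ and may query $f_t(v\mid S)$ for any $v\in\mathcal V_i$ and $S\subseteq\mathcal V$.

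The agents are split into two nonempty groups. Members of a group pool their oracles and compute freely. A **$B$-bit algorithm** exchanges at most $B$ bits between the groups per round, in any number of messages. For $N=2$, this is the model of Zhang et al. (2025a) with a bandwidth limit. For larger $N$, it describes a network with one narrow cut.

A *plan* of a group is a set containing exactly one action of each member. We write $a$ for plans of group 1 and $b$ for plans of group 2. Let $\mathcal P$ be the set of the $K^N$ pairs $(a,b)$, and let $f^*=\max_{\mathcal P}f(a\cup b)$. For a sequence of maximizing joint actions $\mathcal A_t^*$, put $C_T=\sum_{t<T}|\mathcal A^*_{t+1}\Delta\mathcal A^*_t|$.

Let $c_t$ be the curvature of $f_t$. For a nonincreasing *curve* $\alpha:[0,1]\to(-\infty,1]$, define
$$\mathbf{Reg}_\alpha(T)=\sum_{t=1}^T\alpha(c_t)f_t^*-\sum_{t=1}^Tf_t(\mathcal A_t).$$
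A constant curve gives the usual dynamic $\alpha$-regret.

## 3 The Overlap Function and its Properties

**Definition 1.** For a set $A$ of actions of group 1 and a set $B$ of actions of group 2, the *overlap* is
$$I(A,B):=f(A)-f(A\mid B)=f(B)-f(B\mid A).$$

Group 1 can evaluate the first expression by summing its own marginal gains, and group 2 can evaluate the second. Thus $I$ is known to both without communication. For every plan $a$,
$$0\le I(A\cup a,B)-I(A,B)=f(a\mid A)-f(a\mid A\cup B)\le f^*,\tag{2}$$
and the same holds in the second argument.

**Remark 1.** We have $f(a\cup b)=f(a)+f(b)-I(a,b)$. If $N=2$ and agent 2 sends its $K$ singleton values, then agent 1 knows the value of every joint action. It can run an experts algorithm on $\mathcal P$ and attain ratio $1$. The two-agent barrier below is therefore caused by bandwidth alone.

### 3.1 Certifying Values from Overlaps

Let $\xi$ be a distribution on $\mathcal P$. Let $A_j$ be the union of $j$ samples from its first marginal, and $B_k$ the union of $k$ samples from its second marginal, all independent. Define
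$$I_{j,k}(\xi)=\mathbb E\,I(A_j,B_k),\qquad \Gamma(\xi)=I_{1,1}(\xi)-\mathbb E_{(a,b)\sim\xi}I(a,b).$$
The quantity $\Gamma(\xi)$ is the utility lost when the groups sample their plans independently instead of jointly.

We use the weights
$$q_k=\int_0^1x^{k-2}(1-x)e^{-x}\,dx\quad(k\ge2),\qquad w_k=q_{k+1}-q_{k+2}\quad(k\ge1).$$
For an integer $M\ge2$, put
$$D(\xi)=\sum_{k=2}^M\Big[w_k\big(I_{k,1}(\xi)-I_{1,k}(\xi)\big)+q_k\big(I_{k-1,k}(\xi)-I_{k,k-1}(\xi)\big)\Big].\tag{3}$$
Exchanging the two groups changes the sign of $D$.

**Theorem 1** (Proof in Appendix A). *If $f$ has curvature at most $c$, then every distribution $\xi$ on $\mathcal P$ satisfies*
$$2\lambda c\,\mathbb E_\xi f(a\mid b)\ge\Gamma(\xi)+D(\xi)-\frac{2f^*}M,\qquad 2\lambda c\,\mathbb E_\xi f(b\mid a)\ge\Gamma(\xi)-D(\xi)-\frac{2f^*}M .$$

**Remark 2.** Adding the inequalities and letting $M\to\infty$ gives the correlation-gap bound $\Gamma(\xi)\le\lambda c\,\mathbb E_\xi f(a\cup b)$. We need the two halves separately. Their right-hand sides involve only overlaps, so each group can bound a quantity that only the other group can evaluate.

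### 3.2 Constructing the Surrogate Rewards

Suppose group 1 holds a distribution $\mu$ on $\mathcal P$ and group 2 holds a distribution $\nu$. Each group therefore proposes plans for both. Fix $0\le\tau\le c\le1$ with $c>0$. Draw $(a',b')\sim\mu$ and $(a'',b'')\sim\nu$ independently, and play
$$\mathcal A=\begin{cases}a'\cup b''&\text{with probability }\frac1{1+2\lambda\tau},\\[2pt] a'\cup b'\ \text{ or }\ a''\cup b''&\text{with probability }\frac{\lambda\tau}{1+2\lambda\tau}\text{ each.}\end{cases}\tag{4}$$

Next, draw $z$ uniformly from $[0,1]$ and take $2M$ independent samples from $\xi_z=z\mu+(1-z)\nu$. Form $A_1\subseteq\dots\subseteq A_M$ from the first components of the first $M$ samples. Form $B_1\subseteq\dots\subseteq B_M$ from the second components of the others. With $A_0=B_0=\emptyset$, set
$$J_{j,k}(a,b)=j\big[I(A_{j-1}\cup a,B_k)-I(A_{j-1},B_k)\big]+k\big[I(A_j,B_{k-1}\cup b)-I(A_j,B_{k-1})\big].$$
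Let $\widetilde D(a,b)$ be the sum (3) with $J_{j,k}(a,b)$ in place of $I_{j,k}(\xi)$. We define a *price* $\psi$ and two *surrogate rewards* by
$$\begin{aligned}\psi(a,b)&=I(a',b)-I(a,b'')-(2\tau/c-1)\widetilde D(a,b),\\ r^1(a,b)&=(2+2\lambda\tau)f(a)-2\lambda(c-\tau)f(a\mid b)-I(a,b)+\psi(a,b),\\ r^2(a,b)&=(2+2\lambda\tau)f(b)-2\lambda(c-\tau)f(b\mid a)-I(a,b)-\psi(a,b).\end{aligned}\tag{5}$$
Given the samples, group 1 can compute $r^1$ and group 2 can compute $r^2$ on all of $\mathcal P$. The price itself is never transmitted.

**Theorem 2** (Proof in Appendix B). *If $f$ has curvature at most $c$, then:*

1. $r^1(a,b)+r^2(a,b)\ge(2+4\lambda\tau)\,\rho_\tau(c)\,f(a\cup b)$ *for all* $(a,b)\in\mathcal P$;
2. $(2+4\lambda\tau)\,\mathbb Ef(\mathcal A)\ge\mathbb E\big[\langle\mu,r^1\rangle+\langle\nu,r^2\rangle\big]-4f^*/M$;
3. $|r^1|,|r^2|\le(7+3\ln M)f^*$.

## 4 Methodology

### 4.1 Multi-Agent Online Surrogate Proposal Exchange

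By Theorem 2, it suffices for each group to have small regret on its own surrogate. We use the fixed-share update of Herbster and Warmuth (1998).

> **Algorithm 1: MA-OSPE.** Input: $T$, $\tau$, $M$ and a step size $\eta$. Let $\mu_1,\nu_1$ be uniform on $\mathcal P$. In round $t$:
>
> 1. Group 1 sends $2M+1$ independent samples from $\mu_t$. Group 2 does the same for $\nu_t$.
> 2. Group 1 draws $z$ uniformly and sends $2M$ independent Bernoulli$(z)$ bits. Bit $l$ selects the $l$-th sample of group 1 if it is $1$, and of group 2 otherwise. This gives the samples from $\xi_z$.
> 3. Group 1 draws and announces the case in (4). The agents play it using the last sample of each group.
> 4. Each group computes the maximum of $1-f_t(v\mid\mathcal V\setminus\{v\})/f_t(v)$ over its actions with $f_t(v)>0$, or $0$ if there are none. It rounds this up to a positive multiple of $1/M$ and sends it. Let $\hat c_t$ be the maximum of $\tau$ and these two numbers.
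> 5. The groups compute $r_t^1,r_t^2$ from (5) with $f=f_t$ and $c=\hat c_t$.
> 6. Group 1 sets
> $$\mu_{t+1}(x)=\Big(1-\frac1T\Big)\frac{\mu_t(x)e^{\eta r_t^1(x)}}{\langle\mu_t,e^{\eta r_t^1}\rangle}+\frac1{T|\mathcal P|}\qquad(x\in\mathcal P).$$
> Group 2 updates $\nu_t$ in the same way with $r_t^2$.

**Theorem 3** (Proof in Appendix C). *Let $\tau\in[0,1]$, $\epsilon\in(0,1)$ and $M=\lceil3/\epsilon\rceil$. Suppose $f_t^*\le G$ for all $t$ and $C_T\le C$, where $G$ and $C$ are known. Algorithm 1 exchanges $O(\epsilon^{-1}N\log K)$ bits per round between the groups, and for a suitable $\eta$,*
$$\mathbb E\,\mathbf{Reg}_{\rho_\tau-\epsilon}(T)=O\Big(G\log\frac3\epsilon\,\sqrt{(1+C)\,T\,(N\log K+\log T)}\Big).$$

**Remark 3.** If all $c_t\le c$, then $\tau=c$ gives the constant ratio $\rho(c)-\epsilon$. For two agents, $\widetilde D(a,b)$ is a function of $a$ plus a function of $b$. Each value involves $O(M)$ overlaps, at $O(M)$ queries each. A round thus takes $O(K^2+KM^2)$ queries and polynomial time. For general $N$ the algorithm enumerates $K^N$ joint actions, so it does not contradict the $1-\frac ce$ query barrier.

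### 4.2 A Matching Lower Bound

The next theorem allows shared randomness, unlimited queries and unlimited computation.

**Theorem 4** (Proof in Appendix D). *There is an absolute constant $\kappa>0$ with the following property. Let $\alpha$ be a curve and let $c\in(0,1]$ satisfy*
$$\delta:=\alpha(c)+2\lambda c\,\alpha(0)-(1+\lambda c)>0.$$
*Put $L=\lfloor\kappa\delta K/(B+\log_2K)\rfloor$. For every $B$-bit algorithm, every $T$ and every integer $S\ge0$, there is a sequence of objectives with $c_t\le c$, $f_t^*\le1$ and $C_T\le4S$ on which*
$$\mathbb E\,\mathbf{Reg}_\alpha(T)\ge\frac\delta4\min\{T,(S+1)L\}.$$

For a constant curve $\alpha$, the condition $\delta>0$ says exactly that $\alpha>\rho(c)$.

Now fix $N$ and the two groups. Call a curve $\alpha$ *attainable with short messages* if, for every $\epsilon>0$, there are $\gamma>0$ and an $O(K^{1-\gamma})$-bit algorithm with $\mathbb E\,\mathbf{Reg}_{\alpha-\epsilon}(T)\le K^{o(1)}T^{1-\gamma}$ on all sequences with $f_t^*\le1$ and $C_T=0$.

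**Corollary 1** (Proof in Appendix E). *A curve $\alpha$ is attainable with short messages if and only if $\alpha\le\rho_\tau$ for some $\tau\in[0,1]$.*

**Remark 4.** Suppose $c_t$ is announced *before* round $t$. The agents can then keep one copy of Algorithm 1 for each $\tau\in\{1/M,\dots,1\}$ and use the copy with the least $\tau\ge c_t$. Each copy sees a subsequence whose deviation is at most $C_T$, so the whole curve $\rho$ becomes attainable. Without the announcement it is not. Indeed, $\rho(0)=1$ forces $\tau=0$, and $\rho_0(1)=\frac{1+1/e}2\approx0.684$.

**Remark 5.** The same threshold holds offline. For fixed $N$ and a constant-factor estimate of $f^*$, run Algorithm 1 on one function for $O_\epsilon(\log K)$ rounds and output the play of a random round. This gives $\rho(c)-\epsilon$ with $O_\epsilon(\log^2K)$ bits in total. Appendix D shows that $\rho(c)+\epsilon$ requires $\Omega(\epsilon K)-O(\log K)$ bits.

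## 5 Conclusions and Future Work

For two parties with local marginal oracles, logarithmic messages reach $\frac{1+\lambda c}{1+2\lambda c}$ up to any fixed $\epsilon$. Messages of length $K^{1-\Omega(1)}$ do no better when the regret is $K^{o(1)}T^{1-\Omega(1)}$. If the curvature varies unpredictably, the designer must choose among the curves $\rho_\tau$.

Two cases remain open. One is the exact threshold for three separately communicating parties. The other is the threshold for two large groups whose members have few actions, since our lower bound grows with $K$ and not with $N$.

## Appendix A. Proof of Theorem 1

We first collect the properties of the weights.

**Lemma 1.** *We have $q_2=1/e$ and $q_3=3/e-1$. For $k\ge2$,*
$$0\le w_k\le w_{k-1}\le q_k\le\frac1{k(k-1)},\qquad w_k+(k+1)q_{k+1}=(k-1)q_k .$$

*Proof.* The two values follow by integration. The inequalities follow from $w_k=\int_0^1x^{k-1}(1-x)^2e^{-x}dx$ and $e^{-x}\le1$. Finally, $x^{k-1}(1-x)^2e^{-x}$ vanishes at $0$ and $1$, and its derivative is
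$$x^{k-2}(1-x)e^{-x}\big[(k-1)-(k+2)x+x^2\big].$$
Hence $(k-1)q_k-(k+2)q_{k+1}+q_{k+2}=0$, which is the stated identity. ∎

Let $g(S)=f(S)-(1-c)\sum_{v\in S}f(v)$. This function is normalized, monotone and submodular, and it has the same overlaps as $f$. Since $\sum_{v\in a}f(v)\ge f(a\mid b)$, we have
$$g(a\mid b)\le c\,f(a\mid b).\tag{6}$$
Write $\varphi_j=\mathbb Eg(A_j)$, $\bar I=\mathbb E_\xi I(a,b)$ and $I_{j,k}=I_{j,k}(\xi)$. We combine two families of inequalities.

**First family.** Let $(a,b)\sim\xi$ be independent of $A_k$. Submodularity and monotonicity give
$$g(A_k\cup a)+g(b\mid A_k)\ge g(A_k\cup a\cup b)\ge g(a)+g(b\mid a).$$
Substituting $g(b\mid A)=g(b)-I(A,b)$ and taking expectations yields
$$H_k:=\varphi_{k+1}-\varphi_1-I_{k,1}+\bar I\ge0\qquad(k\ge1).$$

**Second family.** Put $h_k(j)=\mathbb Eg(A_j\mid B_k)=\varphi_j-I_{j,k}$, so that $h_k(0)=0$. The increments of $h_k$ are $\mathbb Eg(a\mid A_j\cup B_k)$ for a fresh sample $a$. They do not increase with $j$, so $h_k$ is concave. Consequently,
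$$E_1:=q_2\big(2h_1(1)-h_1(2)\big)\ge0,$$
$$E_k:=q_kh_k(k-1)-w_kh_k(1)-q_{k+1}h_k(k+1)\ge0\qquad(k\ge2).$$
The second line is Jensen's inequality with masses $w_{k-1}-w_k$, $w_k$ and $q_{k+1}$ at the points $0$, $1$ and $k+1$. By Lemma 1 these masses are nonnegative, with total $q_k$ and mean $k-1$.

**Summation.** Consider $\sum_{k\ge1}(w_kH_k+E_k)\ge0$. The function $g$ is bounded and $\sum_kq_k<\infty$, so we may rearrange the terms. The coefficients are as follows.

- For $j\ge2$, the coefficient of $\varphi_j$ is $w_{j-1}+q_{j+1}-q_j=0$.
- The coefficient of $\varphi_1$ is $3q_2-\sum_{k\ge1}w_k-\sum_{k\ge2}w_k=2q_2-q_3=2\lambda$.
- The coefficient of $\bar I$ is $\sum_{k\ge1}w_k=q_2=1-2\lambda$.
- The coefficient of $I_{1,1}$ is $-w_1-2q_2=-1$.
- The remaining terms sum to $-D_\infty$, where $D_\infty$ is (3) with $M=\infty$.

We obtain
$$2\lambda(\varphi_1-\bar I)\ge\Gamma(\xi)+D_\infty .$$
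By (6), $\varphi_1-\bar I=\mathbb E_\xi g(a\mid b)\le c\,\mathbb E_\xi f(a\mid b)$.

It remains to truncate the series. By (2), $I_{k,1}$ and $I_{1,k}$ lie in $[0,f^*]$, while $I_{k-1,k}$ and $I_{k,k-1}$ lie in $[I_{k,k}-f^*,I_{k,k}]$. Therefore
$$|D_\infty-D(\xi)|\le f^*\sum_{k>M}(w_k+q_k)\le\frac{2f^*}M .$$
This proves the first inequality of the theorem. Exchanging the groups proves the second. ∎

## Appendix B. Proof of Theorem 2

**Part 1.** We have $f(a)+f(b)=f(a\cup b)+I(a,b)$ and $f(a\mid b)+f(b\mid a)=f(a\cup b)-I(a,b)$. The prices cancel, and so
$$r^1(a,b)+r^2(a,b)=(2+4\lambda\tau-2\lambda c)f(a\cup b)+2\lambda c\,I(a,b).$$
The first coefficient equals $(2+4\lambda\tau)\rho_\tau(c)$ because $c\ge\tau$. The last term is nonnegative.

**Part 2.** We first compute the mean price. The quantity $I_{j,k}(\xi)$ is multilinear in the laws of its $j+k$ samples, and constants vanish against $\mu-\nu$. The product rule therefore gives
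$$\frac{d}{dz}I_{j,k}(\xi_z)=\mathbb E\big[\langle\mu-\nu,J_{j,k}\rangle\,\big|\,z\big].$$
Integrating over $z$ shows that $\mathbb E\langle\mu-\nu,\widetilde D\rangle=D(\mu)-D(\nu)$. With $I_\times=\mathbb EI(a',b'')$ and $\sigma=2\tau/c-1$, we get
$$\mathbb E\langle\mu-\nu,\psi\rangle=I_{1,1}(\mu)+I_{1,1}(\nu)-2I_\times-\sigma\big(D(\mu)-D(\nu)\big).\tag{7}$$

Next, rule (4) gives
$$\begin{aligned}(2+4\lambda\tau)\mathbb Ef(\mathcal A)={}&(2+2\lambda\tau)\big[\mathbb E_\mu f(a)+\mathbb E_\nu f(b)\big]-2I_\times\\&+2\lambda\tau\big[\mathbb E_\mu f(b\mid a)+\mathbb E_\nu f(a\mid b)\big].\end{aligned}\tag{8}$$

For $\xi=\nu$, combine the two inequalities of Theorem 1 with weights $\tau/c$ and $1-\tau/c$. For $\xi=\mu$, use the opposite weights. This yields
$$\begin{aligned}2\lambda\tau\,\mathbb E_\nu f(a\mid b)&\ge\Gamma(\nu)+\sigma D(\nu)-2\lambda(c-\tau)\mathbb E_\nu f(b\mid a)-2f^*/M,\\ 2\lambda\tau\,\mathbb E_\mu f(b\mid a)&\ge\Gamma(\mu)-\sigma D(\mu)-2\lambda(c-\tau)\mathbb E_\mu f(a\mid b)-2f^*/M.\end{aligned}$$
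Substitute these bounds into (8) and expand $\Gamma$. The terms involving $I_{1,1}$, $I_\times$ and $D$ add up to (7). Apart from $-4f^*/M$, the other terms are $\langle\mu,r^1-\psi\rangle+\langle\nu,r^2+\psi\rangle$. This proves Part 2.

**Part 3.** By (2), $0\le J_{j,k}\le(j+k)f^*$. Lemma 1 then gives
$$|\widetilde D|\le f^*\sum_{k=2}^M3kq_k\le3(1+\ln M)f^* .$$
Since $|\sigma|\le1$, we have $|\psi|\le(4+3\ln M)f^*$. Both $r^1-\psi$ and $r^2+\psi$ lie in $[0,3f^*]$, and the bound follows. ∎

## Appendix C. Proof of Theorem 3

We use the following guarantee for fixed share.

**Lemma 2** (Herbster and Warmuth, 1998; Cesa-Bianchi and Lugosi, 2006, Section 5.2). *For any rewards $r_t:\mathcal P\to[-\Lambda,\Lambda]$ and any sequence $x_t\in\mathcal P$ with at most $C$ switches, the update in Step 6 satisfies*
$$\sum_t\big(r_t(x_t)-\langle\mu_t,r_t\rangle\big)\le R:=\frac{(C+1)\ln(|\mathcal P|T)+1}\eta+\frac{\eta\Lambda^2T}2 .$$

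Each round transmits $4M+2$ elements of $\mathcal P$ and $O(M)$ further bits. This proves the communication bound.

By submodularity, the smallest marginal gain of $v$ is $f_t(v\mid\mathcal V\setminus\{v\})$. Hence $\hat c_t\in(0,1]$ and
$$\max\{c_t,\tau\}\le\hat c_t\le\max\{c_t,\tau\}+1/M .$$
Conditioned on the past, $\mu_t$, $\nu_t$, $f_t$ and $\hat c_t$ are fixed, so Theorem 2 applies to round $t$.

Apply Lemma 2 to each group with $\Lambda=(7+3\ln M)G$. Take the comparator $\mathcal A_t^*$, which switches at most $C$ times. Parts 2 and 1 of Theorem 2 give
$$\begin{aligned}(2+4\lambda\tau)\sum_t\mathbb Ef_t(\mathcal A_t)&\ge\sum_t\mathbb E\big[r_t^1(\mathcal A_t^*)+r_t^2(\mathcal A_t^*)\big]-2R-\frac4M\sum_tf_t^*\\&\ge(2+4\lambda\tau)\sum_t\Big(\rho_\tau(\hat c_t)-\frac2M\Big)f_t^*-2R .\end{aligned}$$
Since $\rho_\tau(\hat c_t)\ge\rho_\tau(c_t)-1/M$ and $3/M\le\epsilon$, the expected regret is at most $R$. Minimizing $R$ over $\eta$ completes the proof. ∎

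## Appendix D. Proof of Theorem 4

We first construct a function for which the bound in Remark 2 is asymptotically tight.

**Lemma 3.** *There is a symmetric function $u:\mathbb Z_{\ge0}^2\to\mathbb R_+$, convex in each coordinate, such that $u(0,0)=1$, $u(1,0)=\frac12$, $u(1,1)=\lambda$ and*
$$u(k,j)\ge u(k+1,j)+u(k,j+1)\qquad\text{for all }k,j.\tag{9}$$

*Proof.* Let
$$p_k=\frac1{2e}\sum_{i\ge0}\frac{i+1}{(i+k)!}.$$
Then $p_0=1$, $p_1=\frac12$ and $p_2=\frac1{2e}$. Comparing terms gives $p_k\ge(k+1)p_{k+1}$. The differences are $d_k:=p_k-p_{k+1}=\frac1{2e}\sum_{l\ge k}\frac1{l!}$, and
$$p_{k+1}=\frac1{2e}\sum_{l\ge k+1}\frac{l-k}{l!}=d_k-kd_{k+1}.$$
Rearranging gives
$$p_k-(k+1)p_{k+1}=p_{k+1}-kp_{k+2}.\tag{10}$$

For $j\le k$, define $u(k,j)=u(j,k)=p_k-jp_{k+1}\ge0$. The three stated values follow. By (10), the formula $u(k,j)=p_k-jp_{k+1}$ also holds for $j=k+1$.

To prove (9), we may assume $j\le k$ by symmetry. Then $u(k,j)-u(k,j+1)=p_{k+1}\ge u(k+1,j)$.

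For convexity, the map $j\mapsto u(k,j)$ is affine on $\{0,\dots,k+1\}$. For $j\ge k$, equation (10) gives
$$u(k,j)-2u(k,j+1)=(j-k)d_{j+1}+kp_{j+2}\ge0 .$$
Since $u(k,j+2)\ge0$, the remaining second differences are nonnegative too. ∎

Choose one agent from each group, with actions $a_1,\dots,a_K$ and $b_1,\dots,b_K$. Our objectives ignore all other actions, so we omit them from the notation. Call $\{a_x,b_x\}$ a *matched pair*. Define $g(Z)=1$ if $Z$ contains a matched pair. Otherwise define $g(Z)=1-u(k,j)$, where $Z$ has $k$ actions of the first agent and $j$ of the second.

**Lemma 4.** *The function $g$ is normalized, monotone and submodular.*

*Proof.* Put $\bar g=1-g$. We have $\bar g(\emptyset)=1$. By (9) and $u\ge0$, the function $\bar g$ is nonnegative and nonincreasing. For distinct $v,v'\notin Z$ we must show
$$\bar g(Z)+\bar g(Z\cup\{v,v'\})\ge\bar g(Z\cup\{v\})+\bar g(Z\cup\{v'\}).$$
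If $Z\cup\{v\}$ or $Z\cup\{v'\}$ contains a matched pair, one term on the right vanishes, and monotonicity suffices.

Suppose neither does. If $v$ and $v'$ belong to different agents, the inequality follows from (9). If they belong to the same agent, then $Z\cup\{v,v'\}$ has no matched pair either, and it follows from the convexity of $u$. ∎

**The objectives.** For $X,Y\subseteq[K]$, let
$$h(Z)=c\,g(Z)+\frac{1-c}2|Z|,\qquad m(Z)=\lambda c\,\big(|\{x\in X:a_x\in Z\}|+|\{y\in Y:b_y\in Z\}|\big).$$
Every singleton has $h$-value $\frac12$, and every marginal gain of $h$ is at least $\frac{1-c}2$. So $h$ has curvature at most $c$. The function $m$ has curvature $0$. For both functions, the oracles of group 1 do not depend on $Y$, and those of group 2 do not depend on $X$.

We have $h(\{a_x,b_x\})=1$, and $h(\{a_x,b_y\})=1-\lambda c$ for $x\ne y$. Suppose $X\cap Y=\{x^*\}$. Then $O=\{a_{x^*},b_{x^*}\}$ maximizes both functions, with $h(O)=1$ and $m(O)=2\lambda c$. Every other joint action $\mathcal A$ satisfies
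$$h(\mathcal A)+m(\mathcal A)\le1+\lambda c.\tag{11}$$
Indeed, an unmatched pair loses $\lambda c$ in $h$, and a matched pair other than $O$ loses at least $\lambda c$ in $m$.

**One epoch.** Consider at most $L$ rounds. In each, the objective is $h$ or $m$ according to an independent fair coin. We claim that for some $X,Y$ with $|X\cap Y|=1$, the probability that the algorithm ever plays $O$ is less than $\delta/2$.

We use the following theorem of Kalyanasundaram and Schnitger (1992) and Razborov (1992). If two parties hold $X,Y\subseteq[K]$ with $|X\cap Y|\le1$, then deciding whether $X\cap Y=\emptyset$ with error at most $1/3$ requires $\Omega(K)$ bits, even with public coins.

Suppose the claim fails. The parties simulate one group each and draw the fair coins publicly. After each play $\{a_x,b_y\}$, they exchange $x$, $y$ and the bits $[x\in X]$ and $[y\in Y]$. This lets both compute the realized utility. They report an intersection if $x=y$ and both bits are $1$.

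They repeat the simulation $\lceil4/\delta\rceil$ times independently. The protocol never errs on disjoint sets, and it misses an intersection with probability at most $e^{-2}<1/3$. As $\delta\le\lambda c<1$, it uses $O(L(B+\log_2K)/\delta)=O(\kappa K)$ bits. For small $\kappa$ this is a contradiction, which proves the claim.

Fix such $X,Y$. The play in each round is independent of that round's coin. By (11), its expected utility is at most
$$\frac{1+\lambda c}2+\frac\delta2\cdot\frac{\lambda c}2\le\frac{1+\lambda c}2+\frac\delta4 .$$
Since $\alpha$ is nonincreasing, the expected benchmark is at least
$$\frac{\alpha(c)+2\lambda c\,\alpha(0)}2=\frac{1+\lambda c}2+\frac\delta2 .$$
Each round therefore contributes expected regret at least $\delta/4$.

**Several epochs.** Cover the first $\min\{T,(S+1)L\}$ rounds by at most $S+1$ epochs, and use the zero objective afterwards. Choose the sets $X,Y$ one epoch at a time. Once the earlier sets are fixed, both parties can simulate the earlier epochs with public coins and no communication. The claim thus applies to every epoch.

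The maximizer changes only between epochs, and each change adds at most $4$ to $C_T$. Finally, fix an outcome of the fair coins for which the expected regret is at least its average. ∎

**The offline bound in Remark 5.** The function $h+m$ has curvature at most $c$. By (11), a protocol with expected ratio $\rho(c)+\epsilon$ outputs $O$ with probability at least $\epsilon$. Repeating it $O(1/\epsilon)$ times and checking each output decides disjointness as above. So it needs $\Omega(\epsilon K)-O(\log K)$ bits.

## Appendix E. Proof of Corollary 1

If $\alpha\le\rho_\tau$, then $\alpha$ is attainable by Theorem 3.

Conversely, let $\alpha$ be attainable. We claim that
$$\alpha(c)\le1-(2\alpha(0)-1)\lambda c\qquad\text{for all }c\in(0,1].\tag{12}$$
If not, then for small $\epsilon$ the curve $\alpha-\epsilon$ satisfies the hypothesis of Theorem 4 with some $\delta>0$. Take the corresponding $\gamma$ and algorithm, and set $S=0$ and $T=\lceil K^{\gamma/2}\rceil$. We may assume $\gamma<1$. For large $K$ we have $T\le L$, so the regret is at least $\delta T/4$. This exceeds $K^{o(1)}T^{1-\gamma}$, a contradiction.

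If $\alpha(0)\le\rho(1)$, then $\alpha\le\rho_1$ because $\alpha$ is nonincreasing. Otherwise, choose $\tau\in[0,1]$ with $\rho(\tau)=\alpha(0)$. Then $2\alpha(0)-1=\frac1{1+2\lambda\tau}$, and monotonicity together with (12) gives
$$\alpha(c)\le\min\Big\{\rho(\tau),\,1-\frac{\lambda c}{1+2\lambda\tau}\Big\}=\rho_\tau(c).\qquad∎$$
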